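# One qubit as an optimal approximant of analytic functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pérez-Salinas, López-Núñez, García-Sáez, Forn-Díaz and Latorre showed that a single qubit with data re-uploading approximates continuous functions of $m$ variables. Their theorem uses tunable frequencies and gives no bound on the depth. We prove that every real-analytic function of modulus below one on the cube, and every real-analytic $SU(2)$-valued map, is approximated to error $\varepsilon$ with $O(\log^m(1/\varepsilon))$ fixed encoding gates. This order is optimal even among circuits with arbitrary real frequencies. We also construct an exact single-qubit Fourier series in any number of variables. It determines the optimal depth for periodic analytic and Gevrey classes, including the leading constant. Asymptotically, one upload per classical Fourier mode is both sufficient and necessary, whether or not the frequencies are tunable.

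## I. Introduction

A universality theorem says that a family of circuits can reach any accuracy, but it does not say at what cost. For a single qubit with data re-uploading [1, 2], the cost is the number of times the input is loaded.

Classical approximation theory provides the benchmark. An analytic function of $m$ variables is described to error $\varepsilon$ by $O(\log^m(1/\varepsilon))$ Fourier or Chebyshev coefficients. One may ask whether one qubit, which has no register in which to add terms, can do as well.

Reference [1] gives two theorems for this model. The first is a quantum Fourier series, restricted to one variable. The second is a quantum Universal Approximation Theorem (UAT) in $m$ variables, without a rate. In one variable, quantum signal processing now realizes every trigonometric polynomial bounded by one exactly [3–5]. This exact theory does not carry over to several variables [6, 7].

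Multivariate universality with fixed encoding gates was proved in Ref. [8]. Liu and Pira [9] showed that a tunable gate can be replaced by polylogarithmically many fixed ones, and Ref. [10] reports a logarithmic bound. These bounds start from a tunable circuit whose depth is unknown, and Ref. [9] asks whether that dependence can be removed. Related single-qubit techniques are the composable gadgets of Ref. [11] and the univariate Solovay–Kitaev theorem of Ref. [12]. The multivariate rates of Refs. [13, 14] and the polynomial transformations of Refs. [15, 16] use additional qubits.

In this paper we show that one qubit meets the classical benchmark, and that it cannot beat it. We extend the quantum Fourier series to $m$ variables. We give the quantum UAT the optimal depth for analytic targets, with fixed encodings, which answers the question of Ref. [9] for these targets. For periodic classes we also find the leading constant. To our knowledge, neither the optimal order nor the constant was known for $m\ge2$.

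Several ideas in the proofs come from elsewhere. Ordered products of Fourier gates in one variable form the $SU(2)$ nonlinear Fourier series [17]. Their inversion by a contraction in $\ell^1$ is due to Dong, Lin, Ni and Wang [18], and weighted versions belong to the tradition of Baxter's theorem [19]. Product formulas were used to approximate unitary loops in Ref. [20]. Placing small rotations along a path in frequency space is the principle of $k$-space pulse design, where it is used to first order [21]. We also use a Newton scheme on shrinking domains [22], sign-pattern counting [23, 24], and an argument modelled on Freiman isomorphisms [25].

Section II defines the model and states the two approximation theorems. Section III shows that they are optimal, and Sec. IV concludes. The proofs are in the appendices and do not rely on the results of Ref. [1].

## II. Convergence of the single-qubit approximant

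### A. Set-up of the problem

Let $R_z(t)=\mathrm{diag}(e^{it/2},e^{-it/2})$ and $I_m=[0,1]^m$. Products are ordered from left to right, and logarithms are natural.

**Definition 1.** A *circuit with $n$ uploads* is a map
$$
U(x)=G_0R_z(\omega_1\cdot x)G_1\cdots R_z(\omega_n\cdot x)G_n, \tag{1}
$$
with constant gates $G_j\in SU(2)$ and frequencies $\omega_j\in\mathbb R^m$. Its *output* is $\langle1|U(x)|0\rangle$. It has *fixed encoding* if each $\omega_j\cdot x$ is one of the coordinates $x_1,\dots,x_m$.

The gate $R_z(-x_k)$ also costs one fixed upload, since it is conjugate to $R_z(x_k)$ by $iX$.

Write each $G_j$ in Euler angles and merge adjacent $z$ rotations. Then (1) has $2n+3$ angles besides its frequencies, and it is a product of $n+2$ of the gates $R_y(2\varphi)R_z(2\omega\cdot x+2\alpha)$ of Ref. [1]. Conversely, $n$ such gates form a circuit with $n$ uploads. The two ways of counting depth therefore agree up to an additive constant.

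**Definition 2.** $N_{\rm tun}(z,\varepsilon;\mathcal X)$ is the least number of uploads of a circuit whose output is within $\varepsilon$ of $z$ everywhere on $\mathcal X$. $N_{\rm fix}(z,\varepsilon;\mathcal X)$ is the same minimum over circuits with fixed encoding.

Clearly $N_{\rm tun}\le N_{\rm fix}$.

### B. Two theorems on approximation

#### Quantum Fourier series in several variables

A *weight* is an even function $w:\mathbb Z^m\to[1,\infty)$ with $w(0)=1$ and $w(\nu+\mu)\le w(\nu)w(\mu)$. Let $A_w$ be the Banach algebra of functions
$$
z(x)=\sum_{\nu\in\mathbb Z^m}\hat z(\nu)e^{i\nu\cdot x},\qquad \|z\|=\sum_\nu w(\nu)|\hat z(\nu)|<\infty .
$$
For any enumeration $\nu_1,\nu_2,\dots$ of $\mathbb Z^m$, the classical series satisfies
$$
\Big|z(x)-\sum_{j\le n}\hat z(\nu_j)e^{i\nu_j\cdot x}\Big|\le\|z\|\,\sup_{j>n}\frac1{w(\nu_j)}. \tag{2}
$$

The series also converges on $\mathbb R^m+iY_w$, where
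$$
Y_w=\{y\in\mathbb R^m: e^{\nu\cdot y}\le w(\nu)\text{ for all }\nu\}.
$$
For weights of subexponential growth, $Y_w=\{0\}$.

**Definition 3.** The *Fourier gate* with frequency $\nu\in\mathbb Z^m$ and coefficient $c\in\mathbb C$ is
$$
K_\nu(c;x)=R_z(-\nu\cdot x)\exp\begin{pmatrix}0&-\bar c\\ c&0\end{pmatrix}R_z(\nu\cdot x)
=\exp\begin{pmatrix}0&-\bar ce^{-i\nu\cdot x}\\ ce^{i\nu\cdot x}&0\end{pmatrix}.
$$

Adjacent $z$ rotations merge. Hence $K_{\nu_1}\cdots K_{\nu_n}$ is a circuit with fixed encoding whose number of uploads is
$$
|\nu_1|_1+|\nu_2-\nu_1|_1+\dots+|\nu_n-\nu_{n-1}|_1+|\nu_n|_1 . \tag{3}
$$

**Theorem 1 (Multivariate quantum Fourier series).** *Let $z\in A_w$ satisfy $|z|<1$ on $\mathbb R^m+iY_w$. There is a circuit $U_0$ with fixed encoding that has the following property. For every enumeration $\nu_1,\nu_2,\dots$ of $\mathbb Z^m$, there are coefficients with $\sum_jw(\nu_j)|c_j|\le1$ and*
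$$
z(x)=\langle1|\,U_0(x)\prod_{j=1}^\infty K_{\nu_j}(c_j;x)\,|0\rangle\qquad(x\in\mathbb R^m).
$$
*Moreover, for every $n$,*
$$
\Big|z(x)-\langle1|\,U_0(x)\prod_{j=1}^nK_{\nu_j}(c_j;x)\,|0\rangle\Big|\le\sup_{j>n}\frac1{w(\nu_j)}. \tag{4}
$$
*The same $U_0$ serves all targets in a neighbourhood of $z$ in $A_w$.*

Thus, after a prefix that does not depend on the accuracy, each term in (2) is replaced by one gate. The norm $\|z\|$ may be arbitrarily large, and the output is not rescaled.

#### Quantum UAT for analytic functions

We call a function *analytic on $I_m$* if it extends holomorphically to a complex neighbourhood of $I_m$. Classically, such a function is approximated to error $\varepsilon$ by a polynomial with $O(\log^m(1/\varepsilon))$ coefficients. The quantum counterpart controls the whole unitary.

**Theorem 2 (Quantum UAT with optimal depth).** *Let $V:I_m\to SU(2)$ be analytic. There is a constant $C$ such that, for every $0<\varepsilon\le1/e$, some circuit $U$ with fixed encoding and at most $C\log^m(1/\varepsilon)$ uploads satisfies*
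$$
\sup_{x\in I_m}\|U(x)-V(x)\|_{\rm op}\le\varepsilon .
$$
*In particular, every analytic $z:I_m\to\mathbb C$ with $|z|<1$ satisfies*
$$
N_{\rm fix}(z,\varepsilon;I_m)=O(\log^m(1/\varepsilon)).
$$

The last statement follows by taking $V$ with first column $(\sqrt{1-|z|^2},\,z)^T$. In terms of depth, the error after $n$ uploads is $O(\exp(-cn^{1/m}))$.

Every continuous function with $|z|\le1$ is a uniform limit of polynomials of modulus below one. Theorem 2 therefore contains the quantum UAT of Ref. [1] and its fixed-encoding version [8].

#### Differences between approaches

Theorem 1 is an exact representation with a precise gate count, and it covers finite as well as infinite smoothness. It requires a periodic target.

Theorem 2 needs no periodicity. It does not follow from Theorem 1, because an analytic function on the cube has in general no periodic analytic extension. Its proof localizes the error anew at each step of a Newton iteration and removes the variables one at a time.

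## III. Results on optimality

Fix a norm $h$ on $\mathbb R^m$ with dual norm $h^\circ$, and numbers $0<\gamma\le1$, $M>0$ and $0<r<1$. Let $\mathcal C$ be the class of $2\pi$-periodic continuous functions with
$$
|\hat z(\nu)|\le Me^{-h(\nu)^\gamma},\qquad |z|\le r .
$$
For $\gamma<1$ this is a Gevrey class, and the second bound is imposed on $\mathbb R^m$. For $\gamma=1$ it is imposed on the tube $\{x+iy:h^\circ(y)<1\}$. When $\gamma=1$ and $M=r$, the class consists of all periodic holomorphic functions bounded by $r$ on that tube.

Let $\kappa$ be the volume of $\{h\le1\}$. The number of Fourier modes whose coefficient bound exceeds $\varepsilon$ is asymptotic to
$$
\mathcal N(\varepsilon)=\kappa\,\log^{m/\gamma}(1/\varepsilon).
$$

**Theorem 3 (One upload per Fourier mode).** *As $\varepsilon\to0$, the following hold.*

*(a) If $m\ge2$, then*
$$
\sup_{z\in\mathcal C}N_{\rm fix}(z,\varepsilon;\mathbb R^m)\le(1+o(1))\,\mathcal N(\varepsilon).
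$$

*(b) For every $m\ge1$ there is a single $z\in\mathcal C$ such that*
$$
N_{\rm tun}(z,\varepsilon;\mathbb R^m)\ge(1-o(1))\,\mathcal N(\varepsilon),
$$
$$
N_{\rm tun}(z,\varepsilon;[0,2\pi]^m)\ge\Big(\frac2{m+2}-o(1)\Big)\mathcal N(\varepsilon).
$$

*For $m\ge2$, the worst-case depth for $\mathcal C$ on $\mathbb R^m$ is therefore asymptotic to $\mathcal N(\varepsilon)$, both with fixed and with tunable frequencies.*

Part (b) puts no restriction on the size or precision of the parameters. It holds for almost every target with the independent random coefficients described in Appendix B.

For example, take two variables and the tube $|y_1|,|y_2|<\rho$. Then $h(\nu)=\rho|\nu|_1$, and the optimal number of uploads is $(2+o(1))\rho^{-2}\log^2(1/\varepsilon)$.

Tunable circuits are closed under rescaling of $x$. Applying part (b) with $\gamma=1$ and Theorem 2 to $z(2\pi x)$ shows that Theorem 2 has the best possible order.

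**Corollary 4.** *For every $m\ge1$ there is an analytic $z$ on $I_m$ with $|z|<1$ for which $N_{\rm fix}(z,\varepsilon;I_m)$ and $N_{\rm tun}(z,\varepsilon;I_m)$ are both $\Theta(\log^m(1/\varepsilon))$.*

The strict inequality $|z|<1$ cannot be dropped from Theorem 2 either.

**Proposition 5.** *Let $m\ge3$, let $x_0$ be the centre of $I_m$, and let $z(x)=1-|x-x_0|^2/m$. For $\varepsilon\le1/(40m)$,*
$$
N_{\rm fix}(z,\varepsilon;I_m)\ge m^{-1/2}\varepsilon^{-1/4}.
$$

## IV. Conclusions

A single qubit with fixed encoding gates approximates analytic functions of $m$ variables with $O(\log^m(1/\varepsilon))$ uploads, and no choice of frequencies improves this order. For periodic analytic and Gevrey classes, the optimal depth equals the number of classical Fourier modes to leading order.

The results are asymptotic in $\varepsilon$ for fixed $m$. We have not optimized the constant in Theorem 2 or bounded the length of the prefix $U_0$, and we do not treat noise.

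Two questions about constants remain open. If accuracy is required on one period only, the constant for tunable circuits lies between $2/(m+2)$ and $1$. We also do not know the leading constant for analytic classes that are bounded by $r$ on $\mathbb R^m$ but are large in the complex tube.

## References

[1] A. Pérez-Salinas, D. López-Núñez, A. García-Sáez, P. Forn-Díaz and J. I. Latorre, *One qubit as a universal approximant*, Phys. Rev. A **104**, 012405 (2021).

[2] A. Pérez-Salinas, A. Cervera-Lierta, E. Gil-Fuster and J. I. Latorre, *Data re-uploading for a universal quantum classifier*, Quantum **4**, 226 (2020).

[3] G. H. Low and I. L. Chuang, *Optimal Hamiltonian simulation by quantum signal processing*, Phys. Rev. Lett. **118**, 010501 (2017).

[4] Z. Yu, H. Yao, M. Li and X. Wang, *Power and limitations of single-qubit native quantum neural networks*, NeurIPS (2022).

[5] D. Motlagh and N. Wiebe, *Generalized quantum signal processing*, arXiv:2308.01501.

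[6] Z. M. Rossi and I. L. Chuang, *Multivariable quantum signal processing (M-QSP): prophecies of the two-headed oracle*, arXiv:2205.06261.

[7] B. Németh, B. Kövér, B. Kulcsár, R. B. Miklósi and A. Gilyén, *On variants of multivariate quantum signal processing and their characterizations*, arXiv:2312.09072.

[8] A. Pérez-Salinas, M. Yaghubi Rad, A. Barthe and V. Dunjko, *Universal approximation of continuous functions with minimal quantum circuits*, arXiv:2411.19152.

[9] A. Y. Liu and L. Pira, *The cost of removing tunability in quantum data re-uploading*, arXiv:2606.25598.

[10] S. Senge, *LAIF: Autoresearch for the rest of us*, arXiv:2612.01141, Sec. 10.30.4.

[11] Z. M. Rossi, J. L. Ceroni and I. L. Chuang, *Modular quantum signal processing in many variables*, arXiv:2309.16665.

[12] Z. M. Rossi, *A Solovay–Kitaev theorem for quantum signal processing*, arXiv:2505.05468.

[13] Z. Yu, Q. Chen, Y. Jiao, Y. Li, X. Lu, X. Wang and J. Z. Yang, *Non-asymptotic approximation error bounds of parameterized quantum circuits*, arXiv:2310.07528.

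[14] A. Neufeld, P. Schmocker and V. K. Tran, *Approximation rates of quantum neural networks for periodic functions via Jackson's inequality*, arXiv:2511.16149.

[15] M. Jing, X. Wang, Z. Yu and L. Zhang, *Multivariate quantum signal processing with optimal query complexity*, arXiv:2610.03393.

[16] G. H. Low, *Multivariate quantum signal processing*, arXiv:2610.01125.

[17] M. Alexis, G. Mnatsakanyan and C. Thiele, *Quantum signal processing and nonlinear Fourier analysis*, arXiv:2310.12683.

[18] Y. Dong, L. Lin, H. Ni and J. Wang, *Infinite quantum signal processing*, Quantum **8**, 1558 (2024).

[19] M. Alexis, G. Mnatsakanyan and K. Oganesyan, *Quantitative possibilities for Baxter's theorem in nonlinear Fourier analysis*, arXiv:2610.01711.

[20] P. Oswald and T. Shingel, *Splitting methods for SU(N) loop approximation*, arXiv:math/0612645.

[21] J. Pauly, D. Nishimura and A. Macovski, *A k-space analysis of small-tip-angle excitation*, J. Magn. Reson. **81**, 43 (1989).

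[22] J. Moser, *A rapidly convergent iteration method and non-linear differential equations II*, Ann. Scuola Norm. Sup. Pisa **20**, 499 (1966).

[23] H. E. Warren, *Lower bounds for approximation by nonlinear manifolds*, Trans. Amer. Math. Soc. **133**, 167 (1968).

[24] P. W. Goldberg and M. R. Jerrum, *Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers*, Machine Learning **18**, 131 (1995).

[25] T. Tao and V. H. Vu, *Additive Combinatorics* (Cambridge University Press, 2006).

## Appendix A: Proof of the approximation theorems

### 1. Ordered products

Both proofs use one estimate. We state it with coefficients in an algebra, so that they may depend on further variables.

Let $\mathcal B$ be a commutative unital Banach algebra with an isometric involution $*$. Let $A_w(\mathcal B)$ be the algebra of series $f=\sum_\nu c_\nu e^{i\nu\cdot x}$ with $c_\nu\in\mathcal B$ and $\|f\|=\sum_\nu w(\nu)\|c_\nu\|<\infty$. Its involution is $f^*=\sum_\nu c_\nu^*e^{-i\nu\cdot x}$. Matrices over these algebras carry the maximum column sum norm, and their rows and columns are indexed by $0,1$.

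Given an enumeration of $\mathbb Z^m$, let $f_j$ be the $j$-th term of $f$, and put
$$
\Xi(f)=\begin{pmatrix}0&-f^*\\ f&0\end{pmatrix},\qquad
\Pi(f)=\prod_j\exp\Xi(f_j)=I+\Xi(f)+\mathcal R(f).
$$
For $\mathcal B=\mathbb C$ the factors are Fourier gates.

**Lemma 1.** *For every enumeration, if $\|f\|,\|g\|\le\tau\le1$, then*
$$
\|\mathcal R(f)\|\le\tau^2,\qquad\|\mathcal R(f)-\mathcal R(g)\|\le2\tau\|f-g\|.
$$

*Proof.* The map $\Xi$ is real-linear, and $\sum_j\|\Xi(f_j)\|=\|f\|$. The part of degree $k$ in $\Pi(f)$ is
$$
\sum_{k_1+k_2+\dots=k}\ \prod_j\frac{\Xi(f_j)^{k_j}}{k_j!}.
$$
By the multinomial theorem its norm is at most $\|f\|^k/k!$, so the product converges. By the product rule, its derivative in a direction $v$ has norm at most $\|f\|^{k-1}\|v\|/(k-1)!$. Sum over $k\ge2$, and use $e^\tau-1-\tau\le\tau^2$ and $e^\tau-1\le2\tau$. ∎

### 2. Demonstration for the quantum Fourier series

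We take $\mathcal B=\mathbb C$. The proof first builds a rough approximation $U_0$ in the norm of $A_w$, and then corrects it exactly.

**i) A unitary completion.** A character of $A_w$ sends $e^{i\nu\cdot x}$ to $e^{i\nu\cdot\zeta}$ for some $\zeta\in\mathbb C^m$. Characters have norm one, so $\zeta\in\mathbb R^m+iY_w$. This set is invariant under conjugation, and the character takes the value $z(\zeta)\overline{z(\bar\zeta)}$ at $zz^*$. Hence $zz^*$ has spectral radius below one.

The functions $(1-s)^{\pm1/2}$ and $\phi(s)=\arcsin(\sqrt s)/\sqrt s$ have power series converging in the unit disc. Thus $a=(1-zz^*)^{1/2}$, its inverse, and $g=z\,\phi(zz^*)$ belong to $A_w$. At real points $|g|=\arcsin|z|$, which gives
$$
\exp\Xi(g)=\begin{pmatrix}a&-z^*\\ z&a\end{pmatrix}.
$$

**ii) The prefix.** Choose trigonometric polynomials $g_k\to g$ in $A_w$, and any one enumeration. Lemma 1 gives $\Pi(g_k/k)=I+\Xi(g)/k+o(1/k)$. Therefore $\Pi(g_k/k)^k\to\exp\Xi(g)$ in norm. Each of these powers is a finite circuit with fixed encoding.

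Set $\mu=2+\|a^{-1}z\|$ and $\tau=1/(4\mu)$. Let $U_0$ be one of these circuits, with second row $(b_0,a_0)$. For large $k$, the element $a_0$ is invertible and
$$
1+\|a_0^{-1}b_0\|\le\mu,\qquad\|a_0^{-1}(z-b_0)\|<\tau/2. \tag{A1}
$$
With $U_0$, $\mu$ and $\tau$ fixed, (A1) remains true for all targets near $z$. The rest of the proof uses only (A1).

**iii) The exact correction.** Now take an arbitrary enumeration. We have
$$
\langle1|U_0\Pi(f)|0\rangle=b_0\big(1+\mathcal R_{00}(f)\big)+a_0\big(f+\mathcal R_{10}(f)\big).
$$
This equals $z$ precisely when
$$
f=a_0^{-1}(z-b_0)-a_0^{-1}b_0\,\mathcal R_{00}(f)-\mathcal R_{10}(f).
$$
On the ball $\|f\|\le\tau$, the right side has norm at most $\tau/2+\mu\tau^2<\tau$ and Lipschitz constant at most $2\mu\tau=1/2$. It therefore has a fixed point $f=\sum_jc_je^{i\nu_j\cdot x}$ with $\|f\|\le\tau\le1$. This gives the exact representation.

At real $x$, each $K_{\nu_j}(c_j;x)$ is unitary and lies within $|c_j|$ of the identity in operator norm. Deleting the factors with $j>n$ changes the output by at most $\sum_{j>n}|c_j|\le\sup_{j>n}1/w(\nu_j)$. This proves (4) and Theorem 1. ∎

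### 3. Demonstration for the quantum UAT

We need three lemmas in one complex variable $u$, with values in $\mathcal B$. For such functions we write $f^*(u)=f(\bar u)^*$. A holomorphic matrix function is *admissible* if it has the form $\begin{pmatrix}a&-b^*\\ b&a^*\end{pmatrix}$ and determinant one. Products and inverses of admissible functions are admissible. No constant in the three lemmas depends on $\mathcal B$.

The first lemma realizes a small polynomial exactly. It also controls the diagonal entry at complex points, where the individual gates may be very large.

**Lemma 2.** *Let $b(u)=\sum_{|j|\le D}b_je^{iju}$ with $\sum_j\|b_j\|\le\eta\le1/8$. There are $c_j\in\mathcal B$ with $\sum_j\|c_j\|\le2\eta$ such that*
$$
\prod_{j=-D}^D\exp\Xi(c_je^{iju})=\begin{pmatrix}a&-b^*\\ b&a^*\end{pmatrix}, \tag{A2}
$$
*and, for all $u\in\mathbb C$,*
$$
\|a(u)-1\|\le8\eta^2+2\|b(u)\|\,\|b(\bar u)\|.
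$$

*Proof.* Since $\Xi(c_je^{iju})^2=-c_jc_j^*I$, the $j$-th factor is admissible with diagonal entries independent of $u$. Its lower left entry has frequency $j$, and its upper right entry has frequency $-j$.

Expand the product. The frequencies in its lower left entry are $j_1-j_2+\dots+j_{2k+1}$ with $j_1<\dots<j_{2k+1}$, so they lie in $[-D,D]$. The frequencies in its upper left entry are $(j_2-j_1)+\dots+(j_{2k}-j_{2k-1})\ge0$.

Take $w=1$ and enumerate $-D,\dots,D$ first. The map $f\mapsto b-\mathcal R_{10}(f)$ then preserves trigonometric polynomials of degree at most $D$. By Lemma 1 it is a contraction of their ball of radius $2\eta$. Its fixed point gives (A2).

By Lemma 1, the norms of the coefficients of $a-1$ sum to at most $4\eta^2$. Its frequencies are nonnegative, so $\|a(u)-1\|\le4\eta^2$ for $\operatorname{Im}u\ge0$. For $\operatorname{Im}u\le0$ the same bound holds for $a^*(u)-1$, and so $\|a^*(u)^{-1}\|\le2$. The identity $aa^*+bb^*=1$ gives $a-1=(a^*)^{-1}(1-a^*-bb^*)$, which finishes the proof. ∎

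Fix $\lambda\ge2$ and define the rhombi
$$
\mathcal D_s=\{u\in\mathbb C:|\operatorname{Re}u|+\lambda|\operatorname{Im}u|\le s\}.
$$
The second lemma approximates a nonperiodic function by a trigonometric polynomial with bounded coefficients.

**Lemma 3.** *Let $1/2\le s-3\sigma<s\le1$ and $\ell\ge1$. Let $f$ be holomorphic near $\mathcal D_s$, with $\|f\|\le1$ on $\mathcal D_s$. There is $b(u)=\sum_{|j|\le D}b_je^{iju}$ with*
$$
D\le C_\lambda\,\ell\sigma^{-4},\qquad\|b_j\|\le3,\qquad\sup_{\mathcal D_{s-3\sigma}}\|b-f\|\le e^{-\ell}.
$$

*Proof.* Put $A=C_1\ell/\sigma^2$ and $B=6A/\sigma^2$, where $C_1\ge1$ will depend only on $\lambda$. Since $\sigma\le1/6$, we have $A\ge36\ell$ and $B\ge216A$.

Let $\mathbf n(\zeta)\in\mathbb C$ be the outer unit normal of $\partial\mathcal D_s$, and define the entire function
$$
g(u)=\frac1{2\pi i}\oint_{\partial\mathcal D_s}f(\zeta)\,\frac{1-\exp[-A\,\overline{\mathbf n(\zeta)}\,(\zeta-u)]}{\zeta-u}\,d\zeta .
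$$
The contour has length below $2\pi$. For $u\in\mathcal D_{s-\sigma}$ we have $\operatorname{Re}[\overline{\mathbf n(\zeta)}(\zeta-u)]\ge\sigma/(2\lambda)$. If $C_1$ is large enough, Cauchy's formula gives
$$
\|g-f\|\le\frac{2\lambda}\sigma e^{-A\sigma/(2\lambda)}\le\frac{e^{-\ell}}4\qquad\text{on }\mathcal D_{s-\sigma}.
$$
At every $u\in\mathbb C$ we have $\|g(u)\|\le Ae^{A(|u|+1)}\le e^{A(|u|+2)}$.

Next put $s'=s-2\sigma$, and introduce the window
$$
\chi(u)=\sqrt{B/\pi}\int_{-s'}^{s'}e^{-B(u-v)^2}\,dv .
$$
Write $u=t+iy$. The Gaussian tail bound gives
$$
|\chi(u)|\le e^{By^2-B(|t|-s')_+^2}.
$$
On $\mathcal D_{s-3\sigma}$ we have $s'-|t|\ge\sigma+|y|$. The same tail bound then gives
$$
|1-\chi(u)|\le e^{By^2-B(s'-|t|)^2}\le e^{-B\sigma^2}.
$$

The function $F=\chi g$ therefore satisfies four estimates.

- On $\mathcal D_{s-3\sigma}$, $\|F-f\|\le e^{-\ell}/4+2e^{-6A}\le e^{-\ell}/2$.
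- On $[-\pi,\pi]$, $\|F\|\le2$. Indeed, $\|g(t)\|\le2$ for $|t|\le s-\sigma$, and at the other points $\|F(t)\|\le e^{6A-B\sigma^2}=1$.
- For $|y|\le1$ and $|t|\le\pi$, $\|F\|\le e^{B+7A}\le e^{2B}$.
- For $|y|\le1$ and $|t|\ge\pi$, $\|F\|\le e^{B-B(|t|-1)^2+A(|t|+3)}\le e^{-B|t|}$.

The periodization $\tilde F(u)=\sum_{k\in\mathbb Z}F(u+2\pi k)$ is entire. By the last estimate, it differs from $F$ by at most $e^{-B}$ for $|t|\le\pi$ and $|y|\le1$. Integrating on the lines $y=0$ and $y=\pm1$, its Fourier coefficients satisfy
$$
\|b_j\|\le\min(3,\,2e^{2B-|j|}).
$$
Truncate its Fourier series at $D=\lceil6B\rceil$. The resulting error is at most $7e^{-B}$ on the strip $|y|\le1/2$, which contains $\mathcal D_s$. The total error on $\mathcal D_{s-3\sigma}$ is at most $e^{-\ell}/2+8e^{-B}\le e^{-\ell}$. ∎

The third lemma is the Newton iteration. Let $\mathsf H$ be the Hadamard gate. A *block of degree $D$* is a product (A2) with $D\ge1$ and all $\|c_j\|\le1/4$, or the conjugate of such a product by $i\mathsf H\in SU(2)$.

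**Lemma 4.** *Let $1/2<s_0\le1$. There are constants $\ell_0$ and $C$, depending only on $s_0$ and $\lambda$, with the following property. Let $W$ be admissible near $\mathcal D_{s_0}$, with $\|W-I\|\le e^{-\ell_0}$ on $\mathcal D_{s_0}$. For every $L\ge1$ there is a product $T$ of blocks, with degrees summing to at most $CL$, such that $\|T^{-1}W-I\|\le e^{-L}$ on $\mathcal D_{1/2}$.*

*Proof.* **i) One step.** Suppose $W$ is admissible with first column $(\alpha,\beta)^T$, and $\|W-I\|\le\delta=e^{-\ell}$ on $\mathcal D_s$. Put $f_1=\beta$ and $f_2=(\alpha-\alpha^*)/2$. Both are bounded by $\delta$ on $\mathcal D_s$.

Since $f_2^*=-f_2$, we have $\mathsf H\,\Xi(f_2)\,\mathsf H=f_2Z$. Since $\det W=1$, we have $\operatorname{tr}W=2-\det(W-I)=2+O(\delta^2)$. Therefore
$$
W=I+\Xi(f_1)+\mathsf H\,\Xi(f_2)\,\mathsf H+O(\delta^2).
$$

Apply Lemma 3 to $f_1/\delta$ and $f_2/\delta$. This gives polynomials of degree at most $D=\lceil C_\lambda\ell\sigma^{-4}\rceil$ that approximate $f_1$ and $f_2$ within $\delta^2$ on $\mathcal D_{s-3\sigma}$. The coefficient norms of each sum to at most $9D\delta$.

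If $9D\delta\le1/8$, Lemma 2 gives blocks $T_i=I+\Xi(f_i)+O(D^2\delta^2)$ on $\mathcal D_{s-3\sigma}$. Hence $S=T_1\mathsf HT_2\mathsf H$ equals $W+O(D^2\delta^2)$ there. Its inverse is its adjugate, which is bounded there. We obtain
$$
\|S^{-1}W-I\|\le C_2D^2\delta^2\qquad\text{on }\mathcal D_{s-3\sigma}, \tag{A3}
$$
with an absolute constant $C_2$.

**ii) Iteration.** Let $\ell_0\ge2$ and $\ell_k=(3/2)^k\ell_0$. Let $k_*$ be the first index with $\ell_{k_*}\ge L$. For $0\le k<k_*$ put
$$
\sigma_k=\frac{s_0-1/2}{10}\Big(\frac1{(k+1)^2}+\frac1{(k_*-k)^2}\Big),\qquad s_{k+1}=s_k-3\sigma_k .
$$
Since $\pi^2<10$, every $s_k$ exceeds $1/2$. At step $k$ we apply part i) with $s_k$, $\sigma_k$ and $\ell_k$, and replace $W$ by $S^{-1}W$. The degree used is
$$
D_k\le C_3\,\ell_k\min(k+1,\,k_*-k)^8,
$$
where $C_3$ depends only on $s_0$ and $\lambda$.

Since $k+1\le\ell_k$, we have $D_k\le C_3\ell_k^9$. We can thus fix $\ell_0$, independently of $L$, so that for every $k$
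$$
9D_ke^{-\ell_k}\le1/8,\qquad C_2D_k^2e^{-2\ell_k}\le e^{-\ell_{k+1}}.
$$
By (A3), the error after $k$ steps is at most $e^{-\ell_k}$ on $\mathcal D_{s_k}$. Finally,
$$
\sum_{k<k_*}D_k\le C_3\,\ell_{k_*}\sum_{j\ge1}(2/3)^jj^8=O(L).\qquad∎
$$

**Proof of Theorem 2.** Translations of $x$ are absorbed into the constant gates, so we work on $[-1/2,1/2]^m$. For $0<\rho\le1$, let $\Omega_\rho\subset\mathbb C$ be the open $\rho$-neighbourhood of $[-1/2,1/2]$. We prove the following uniform statement by induction on $m$.

> If $V$ is holomorphic on $\Omega_\rho^m$, bounded there by $M$, and $SU(2)$-valued at real points, then for $L\ge1$ it is approximated on the cube within $e^{-L}$ using at most $C(m,\rho,M)L^m$ fixed uploads.

By the identity theorem, every $V$ in Theorem 2 satisfies these hypotheses for some $\rho$ and $M$. For $m=0$, $V$ is a constant gate and no upload is needed.

For $m\ge1$, write $x=(x',u)$. Let $\mathcal B$ be the algebra of bounded holomorphic functions on $\Omega_\rho^{m-1}$, with the supremum norm and $c^*(x')=\overline{c(\overline{x'})}$. Then $u\mapsto V(\cdot,u)$ is a holomorphic matrix function over $\mathcal B$. It is admissible by the identity theorem.

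Take $\lambda=8/\rho$ and $s_0=1/2+\rho/8$, so that $\mathcal D_{s_0}\subset\Omega_{\rho/4}$. For a positive integer $P$, write
$$
V(u)=V(0)\prod_{l=1}^PW_l(u),\qquad W_l(u)=V\big((l-1)u/P\big)^{-1}\,V(lu/P).
$$
Cauchy's estimate gives $\|W_l-I\|=O(M^2/(\rho P))$ on $\mathcal D_{s_0}$. Fix $P$, depending only on $\rho$ and $M$, so that Lemma 4 applies to each $W_l$. Apply it with $L+\log(4P)$ in place of $L$.

At real points all factors are unitary, so errors in operator norm add. On the cube, $V$ is therefore within $e^{-L}/2$ of a product of $O(L)$ gates $R_z(\pm u)$ and $n_1=O(L)$ gates that depend only on $x'$. Here we used (3), by which a block of degree $D$ costs $4D$ uploads of $u$.

Each gate depending on $x'$ is constant, or is $V(x',0)$, or is $\exp\Xi(c(x'))$ with $\|c\|\le1/4$. All of them are holomorphic on $\Omega_\rho^{m-1}$, bounded by $\max(M,2)$, and $SU(2)$-valued at real points. By induction, each is approximated within $e^{-L}/(2n_1)$ using $O(L^{m-1})$ fixed uploads, with a common constant. The total error is at most $e^{-L}$, and the total number of uploads is $O(L^m)$. ∎

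## Appendix B: Proof of the optimality theorem

Write $\Lambda_R=\{\nu\in\mathbb Z^m:h(\nu)\le R\}$, so that $|\Lambda_R|\sim\kappa R^m$. Fix $0<\eta<1$. Implicit constants may depend on $\eta$ and on the class $\mathcal C$.

### 1. Demonstration of the upper bound

The function $w=e^{(1-\eta)h^\gamma}$ is a weight, because $h^\gamma$ is subadditive. If $\gamma<1$, then $Y_w=\{0\}$. If $\gamma=1$, then $Y_w=\{h^\circ\le1-\eta\}$.

For $z\in\mathcal C$ we have $w(\nu)|\hat z(\nu)|\le Me^{-\eta h(\nu)^\gamma}$, which is summable. The closure of $\mathcal C$ in $A_w$ is therefore compact. Its elements satisfy $|z|\le r$ on $\mathbb R^m+iY_w$. By Theorem 1, finitely many prefixes $U_0$ serve the whole class. Let $n_0$ be the largest of their numbers of uploads.

Put $R^\gamma=\log(1/\varepsilon)/(1-\eta)$. By (4), the Fourier gates with frequencies in $\Lambda_R$ suffice for error $\varepsilon$, and we may choose their order. It remains to make (3) small.

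Tile $\mathbb Z^m$ by cubes of side $\lceil R^{3/4}\rceil$. There are $O(R^{m/4})$ cubes meeting $\Lambda_R$, and together they contain $(1+o(1))\kappa R^m$ points. Traverse each cube by a back-and-forth path of unit steps that visits each point once. Join these paths to one another and to the origin, using $O(R)$ steps for each connection.

The result is a closed walk of length
$$
(1+o(1))\kappa R^m+O(R^{1+m/4})=(1+o(1))\kappa R^m,
$$
since $m\ge2$. Enumerate $\Lambda_R$ in the order of first visits. Then (3) is at most the length of the walk, and
$$
\sup_{z\in\mathcal C}N_{\rm fix}(z,\varepsilon;\mathbb R^m)\le n_0+(1+o(1))(1-\eta)^{-m/\gamma}\mathcal N(\varepsilon).
$$
Letting first $\varepsilon\to0$ and then $\eta\to0$ proves Theorem 3(a). ∎

### 2. Removing real frequencies

Counting the frequencies as real parameters would give only the constant $2/(m+2)$. The next lemma replaces them by a small amount of discrete data. Let
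$$
\Gamma_Q=\frac{2\pi}Q\{0,\dots,Q-1\}^m .
$$

**Lemma 5.** *Let $n,D\ge1$ be integers, and let $z_0$ be a trigonometric polynomial with frequencies in $\{-D,\dots,D\}^m$. Suppose a circuit with $n$ uploads has output $f$ with $|f-z_0|\le\delta$ on $\mathbb R^m$. Put $k=n+m$ and $H=2kD$. Then there are a prime $Q$ with $2D<Q\le H^{O(1)}$ and a circuit with $n$ uploads, with frequencies in $\{0,2,\dots,2Q-2\}^m$, whose output is within $\sqrt{H+1}\,\delta$ of $z_0$ on $\Gamma_Q$.*

*Proof.* Put $v_j=\omega_j/2$. On the torus $(\mathbb R/2\pi\mathbb Z)^k$ define
$$
P(\theta,x)=\langle1|G_0R_z(2\theta_1)G_1\cdots R_z(2\theta_n)G_n|0\rangle-z_0(x).
$$
This trigonometric polynomial has degree at most $D$ in each variable.

Call $(s,\nu)\in\mathbb Z^n\times\mathbb Z^m$ a *short relation* if its entries have modulus at most $H$ and $\sum_js_jv_j+\nu=0$. Let $\mathcal T$ be the closed subgroup on which $e^{i(s\cdot\theta+\nu\cdot x)}=1$ for every short relation. It contains all points $(v_1\cdot x,\dots,v_n\cdot x,x)$. Hence a character with entries bounded by $H$ is trivial on $\mathcal T$ exactly when it is a short relation.

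The polynomial $|P|^{2k}$ has degree at most $H$ in each variable. Its Haar mean on $\mathcal T$ is thus the sum of its coefficients over the short relations. The same sum is the mean of $|f-z_0|^{2k}$ over $\mathbb R^m$, taken as a limit over growing cubes. It is therefore at most $\delta^{2k}$.

On $\mathcal T$, the function $P^k$ is a combination of at most $(H+1)^k$ distinct characters. The Cauchy–Schwarz inequality and orthogonality give $|P|^k\le(H+1)^{k/2}\delta^k$. Thus
$$
\sup_{\mathcal T}|P|\le\sqrt{H+1}\,\delta. \tag{B1}
$$

Now regard the short relations as linear equations $\sum_js_jv_j'=-\nu$ in unknown vectors $v_j'$. The system is consistent, and its integer coefficient matrix is the same in each of the $m$ coordinates. Choose a maximal nonsingular minor and set the other unknowns to zero. Cramer's rule gives a rational solution with a common denominator $B\le(nH)^n$. If the rank is zero, take $B=1$. For this solution,
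$$
(v_1'\cdot x,\dots,v_n'\cdot x,x)\in\mathcal T\qquad\text{for all }x\in\mathbb R^m. \tag{B2}
$$

The integer $B$ has at most $n\log_2(nH)$ prime factors. Among the first $2D+\lceil n\log_2(nH)\rceil+1$ primes there is therefore a prime $Q>2D$ that does not divide $B$. By Chebyshev's bound, $Q\le H^{O(1)}$.

Choose a multiple $B'$ of $B$ with $B'\equiv1\pmod Q$. For $x\in\Gamma_Q$ we have $B'x\equiv x$ modulo $2\pi$. Apply (B2) at the point $B'x$, and then (B1). The circuit with the same gates $G_j$ and the even integer frequencies $2B'v_j'$ has the required accuracy on $\Gamma_Q$. Reducing these frequencies modulo $2Q$ does not change its values there. ∎

### 3. Demonstration of the lower bounds

We use the following form of Warren's theorem [23, 24]. For $s\ge p$ real polynomials of degree at most $d$ in $p$ variables, the number of sign patterns in $\{-,0,+\}^s$ is at most $(8eds/p)^p$.

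**i) A random target.** Let the real and imaginary parts of all the $\hat z(\nu)$ be independent, each uniform on
$$
\big[\,0,\ c\,e^{-h(\nu)^\gamma}(1+h(\nu))^{-m-1}\,\big].
$$
For small enough $c>0$, every outcome belongs to $\mathcal C$.

Let $L$ be a large integer, and put $R^\gamma=(1-\eta)L$ and $q=|\Lambda_R|$. Choose an integer $D=O(L^{1/\gamma})$ such that $\Lambda_R\subset[-D,D]^m$, and such that every $z\in\mathcal C$ is within $e^{-L}$ of its Fourier truncation $z_0$ to $[-D,D]^m$.

Let $\xi\in\mathbb R^{2q}$ list the real and imaginary parts of $\hat z(\nu)$ for $\nu\in\Lambda_R$. It is uniform on a box whose sides are all at least
$$
\varrho=c\,e^{-(1-\eta)L}(1+R)^{-m-1}.
$$

**ii) Reduction to polynomial families.** For approximation on $\mathbb R^m$, put $p=2n+3$. For approximation on $[0,2\pi]^m$, put $p=(m+2)n+3$. In each case let $n$ be the largest integer with $p\le2(1-\eta)q$.

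Let $\mathcal E_L$ be the event that a circuit with at most $n$ uploads approximates $z$ within $e^{-L}$ on the set in question. By inserting zero frequencies we may assume exactly $n$ uploads. Such a circuit approximates $z_0$ within $2e^{-L}$.

In the first case, apply Lemma 5. There are $e^{O(q\log L)}$ possible choices of $Q$ and of the new frequencies. Each choice defines a family of circuits, which we parameterize by the halves of its $p$ Euler angles.

In the second case, take $Q=2D+1$ and a single family. Its $p$ angles are the halves of the Euler angles and the $mn$ numbers $\pi\omega_{jl}/Q$.

In both cases $2D<Q\le L^{O(1)}$. At each point of $\Gamma_Q$, the output is a trigonometric polynomial of degree at most $Q$ in each of the $p$ angles $\theta$.

For each family, let $\Phi(\theta)\in\mathbb R^{2q}$ list the real and imaginary parts of the normalized discrete Fourier coefficients of the output on $\Gamma_Q$, at the frequencies in $\Lambda_R$. Since $Q>2D$, the corresponding vector for $z_0$ is exactly $\xi$. On $\mathcal E_L$, some family thus has a point $\theta$ with
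$$
\|\Phi(\theta)-\xi\|_\infty<\delta,\qquad\delta=L^{C}e^{-L}, \tag{B3}
$$
for a constant $C$.

The inequality is strict, so we may assume that no angle equals $\pi$ modulo $2\pi$. Substitute $t_i=\tan(\theta_i/2)$ and multiply by $\prod_i(1+t_i^2)^Q$. Each comparison of a coordinate of $\Phi$ with a constant becomes a sign condition on a polynomial of degree at most $2Qp$.

**iii) Counting.** Put $J=\varrho/\delta$, so that $\log J=\eta L-O(\log L)$. Partition the box of $\xi$ into sub-boxes with sides in $[\varrho,2\varrho]$, and condition on one of them. Enlarge it by $\delta$ in every direction. In each coordinate, cover the enlarged side by thresholds spaced $\delta$ apart. For large $L$, the total number of thresholds lies between $p$ and $6qJ$.

By Warren's theorem, the comparisons of $\Phi$ with these thresholds have at most $(96eQqJ)^p$ sign patterns. The values of $\Phi$ in the enlarged sub-box that share a pattern lie in one cube of side $\delta$. Under (B3), $\xi$ therefore lies in one of at most $(96eQqJ)^p$ cubes of side $3\delta$. For one family, the conditional probability of (B3) is at most
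$$
(96eQqJ)^p\,(3/J)^{2q}\le J^{-2\eta q}\,e^{O(q\log L)}.
$$

Average over the sub-boxes and sum over the families. Then $\mathcal E_L$ is contained in an event of probability at most
$$
\exp\big(-2\eta^2qL+O(q\log L)\big),
$$
which is summable in $L$. By the Borel–Cantelli lemma, almost surely only finitely many of the $\mathcal E_L$ occur.

For general $\varepsilon$, take $L=\lfloor\log(1/\varepsilon)\rfloor$, so that $q\sim(1-\eta)^{m/\gamma}\mathcal N(\varepsilon)$. We have $n\sim(1-\eta)q$ in the first case and $n\sim2(1-\eta)q/(m+2)$ in the second. Letting $\eta\to0$ along a sequence proves both bounds of Theorem 3(b), simultaneously and for almost every $z$. ∎

## Appendix C: Targets that reach modulus one

We prove Proposition 5. Suppose a circuit $U$ with $n$ fixed uploads approximates $z$ within $\varepsilon$ on $I_m$, and put $a(x)=\langle0|U(x)|0\rangle$. Unitarity gives
$$
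\big|\,|a|^2-(1-z^2)\,\big|\le2\varepsilon .
$$
In particular $|a(x_0)|\le\sqrt{2\varepsilon}$.

The derivative of $a$ at $x_0$ is a real-linear map $\mathbb R^m\to\mathbb C$. Since $m\ge3$, it vanishes on some unit vector $v$. By the product rule, the second derivative of $U$ in the direction $v$ has operator norm at most $n^2/4$. Hence
$$
|a(x_0+tv)|\le\sqrt{2\varepsilon}+n^2t^2/8 .
$$

Take $t^2=10m\varepsilon\le1/4$, so that $x_0+tv\in I_m$. At that point $1-z^2\ge1-z=10\varepsilon$, and thus $|a|\ge2\sqrt{2\varepsilon}$. Comparing the two bounds gives
$$
n^2\ge\frac{4\sqrt2}{5m}\,\varepsilon^{-1/2}\ge\frac{\varepsilon^{-1/2}}m.\qquad∎
$$
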